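\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Sample Orders for Adaptive Newton Methods:\\ Statistical Accuracy $1/n$ Ends at Dimension Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ada Newton method minimizes empirical risks on nested subsets of a training set. Its guarantee is expressed through the uniform accuracy $V_n$ of the first $n$ samples. The method is run with $V_n=1/n$, a rate that independent samples cannot deliver. We ask how small $V_n$ can be when the samples are put in the best order. For smooth self-concordant losses on the unit ball of $\R^p$, we prove that $V_n=O(1/n)$ can be guaranteed along a geometric sequence of sample sizes if and only if $p\le5$. For $p\ge6$ we determine, up to absolute constants, the best accuracy of an order that serves all sample sizes. It is $(\log n)/n$ for $p=6$ and $\sqrt p\,n^{-1/2-3/p}$ for $7\le p\le n$. Without self-concordance the critical dimension drops from six to four.
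\end{abstract}

\section{Introduction}\label{sec_intro}

Adaptive sample size methods solve an empirical risk minimization (ERM) problem on a few samples, enlarge the sample, and use the previous solution as a warm start. The idea has been combined with first order methods \cite{starting,first}, with Newton's method in the Ada Newton algorithm of Mokhtari and Ribeiro \cite{ada}, and with inexact and quasi-Newton steps \cite{eisen,jahani,jin}. The analysis of Ada Newton assumes that the average of the first $n$ losses is uniformly within $V_n$ of the statistical loss. The number $V_n$ then sets the regularization, the stopping test and the final error. Improving $V_n$ therefore improves the guarantee.

Two rates are considered in \cite{ada}, namely $1/\sqrt n$ and $1/n$, and the experiments use the second. For independent samples the central limit theorem excludes it. The known rates of order $1/n$, such as those in \cite{frostig}, bound the excess risk of a minimizer and not the uniform deviation. However, the argument in \cite{ada} uses the samples only through deviation bounds, and the order in which they enter can be chosen. This raises four questions.

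\begin{itemize}
\item[\bf(i)] Can a good order give $V_n=O(1/n)$ at the sample sizes that a doubling scheme visits?
\item[\bf(ii)] Ada Newton backtracks on the sample size, so these sizes may not be known beforehand. What is the best accuracy of one order that serves all sizes?
\item[\bf(iii)] How much can the best order gain over a random one when the dimension $p$ is large?
\item[\bf(iv)] Does self-concordance, which is assumed for the sake of the Newton step, change the answers?
\end{itemize}

Selected samples are known to beat random ones in several settings. Herding and gradient balancing do so for a finite list of statistics \cite{welling,harvey,grab}, and kernel thinning does so in reproducing kernel Hilbert spaces \cite{thinning}. The closest results concern a single subset and losses of a fixed form. Karnin and Liberty \cite{karnin} obtain uniform error $O(\sqrt p/n)$ in every dimension for analytic functions of an inner product. Matou\v{s}ek \cite{matousek} and Siegel \cite{siegel} obtain the optimal error $n^{-1/2-3/(2p)}$ for averages of absolute values of linear forms, and Siegel also treats higher powers. Their sharp bounds need unequal weights once the rate reaches $1/n$. Feldman \cite{feldman} shows that independent sampling of convex losses must pay for the dimension. None of these results determines what equally weighted, nested subsets can achieve for the losses in \cite{ada}.

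We show that dimension six is critical (Section \ref{sec_main}). The answer to (i) is yes for $p\le5$. For $p\ge6$ there is one fixed learning problem on which no choice of samples attains $O(1/n)$ along any sequence of sizes. The answer to (ii) is $(\log n)/n$ for $p=6$ and $\sqrt p\,n^{-1/2-3/p}$ for $7\le p\le n$, with constants that do not depend on $p$ or on the size of the training set. The upper bounds use established tools of discrepancy theory \cite{lovett,banaszczyk}. The main difficulty is the lower bound $(\log n)/n$, where an orthogonality argument gives only $\sqrt{\log n}/n$. This bound is an analogue for smooth losses of Schmidt's theorem on irregularities of distribution \cite{schmidt}. We prove it with the Riesz products of Hal\'asz and Temlyakov \cite{halasz,temlyakov}, applied to a training set in which losses with finer features are rarer.

\section{Empirical risk minimization with ordered samples}\label{sec_erm}

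Let $f(\w,z)$ be a convex loss with argument $\w\in\R^p$, and let $L(\w)=\E_Z[f(\w,Z)]$ be the statistical loss. A training set is a list $z_1,\dots,z_N$, possibly with repetitions. Once an order is fixed, we write $f_i=f(\cdot,z_i)$ and $L_n=(1/n)\sum_{i\le n}f_i$. Condition (3) and Assumption 3 of \cite{ada} require
\begin{equation}\label{eq_hyp}
\sup_\w|L_n(\w)-L(\w)|\le V_n,\qquad \sup_\w\|\nabla L_n(\w)-\nabla L(\w)\|\le V_n^{1/2}.
\end{equation}
Suprema over all of $\R^p$ can be infinite even for linear losses. We therefore take them over the unit ball and write $\|g\|_\infty=\sup_{\|\w\|\le1}|g(\w)|$. This restriction only strengthens our lower bounds.

Suppose that the samples are independent and that $f(\w,Z)$ has positive finite variance at some $\w$ in the ball. If $V_n=o(1/\sqrt n)$, the central limit theorem shows that the probability of \eqref{eq_hyp} tends to zero. To do better we must reorder. Since reordering leaves $L_N$ unchanged, the quantity to be minimized is
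\begin{equation}\label{eq_dev}
\|L_n-L_N\|_\infty .
\end{equation}
An upper bound on \eqref{eq_dev} gives the first condition in \eqref{eq_hyp} when $Z$ is uniform on the training set. A lower bound on \eqref{eq_dev} is a lower bound on $V_n+V_N$, whatever $L$ is.

We denote by $\F_2$ the class of convex losses with $1$-Lipschitz gradient whose value and gradient at the origin are bounded by one. We denote by $\F_3$ the self-concordant members of $\F_2$. Up to normalization, $\F_3$ is the class of \cite{ada}; see Assumptions \ref{as_smooth}--\ref{as_norm}. Throughout, $s\in\{2,3\}$ and logarithms are to base two. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Balanced orders}\label{sec_main}

The accuracy of the best order depends on how $p$ compares with $2s$. Define
\begin{equation}\label{eq_rate}
v_n=\begin{cases}
\sqrt{\log 2n}\,/\,n, & p<2s,\\
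(\log 2n)/n, & p=2s,\\
\sqrt p\;n^{-1/2-s/p}, & p>2s.
\end{cases}
\end{equation}
Our first theorem says that one order attains $v_n$ at all sizes, and that this is optimal when $p\ge2s$.

\begin{theorem}\label{thm_all}
Consider training sets of size $N$ with losses in $\F_s$.
\begin{itemize}
\item[(a)] Every training set has an order in which $\|L_n-L_N\|_\infty\le Cv_n$ for all $1\le n\le N$.
\item[(b)] If $p>2s$ and $p\le n\le N/2$, there is a training set for which every order has $\|L_n-L_N\|_\infty\ge cv_n$.
\item[(c)] If $p=2s$ and $N\ge C$, there is a training set for which every order has a size $n\le N$ with
\begin{equation}
\|L_n-L_N\|_\infty\ge \frac{c\log 2N}{n}\ge cv_n .
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof} See Section \ref{sec_analysis}. \end{proof}

Algorithm \ref{alg} describes the order in part (a). It works from the full set downward, opposite to the direction in which Ada Newton reads the samples. This keeps the error at size $n$ independent of $N$.

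\begin{algorithm}[t]
\caption{Balanced order}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} losses $f_1,\dots,f_N$. Set $k=N$.
\WHILE{$k>1$}
\STATE Permute $f_1,\dots,f_k$ so that $\|\sum_{i\le n}(f_i-L_k)\|_\infty\le Ckv_k$ for all $n\le k$ [cf.\ Proposition \ref{prop_block}].
\STATE Replace $k$ by the largest power of two that is smaller than $k$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

If the sample sizes are fixed beforehand and grow geometrically, fewer prefixes have to be accurate. The second theorem identifies the dimensions in which the rate $1/n$ is then available.

\begin{theorem}\label{thm_geo}
Consider losses in $\F_s$.
\begin{itemize}
\item[(a)] Let $p<2s$ and $\alpha>1$, and let $n_1<n_2<\dots\le N$ satisfy $n_{j+1}\ge\alpha n_j$. Every training set of size $N$ has an order in which
\begin{equation}
\|L_{n_j}-L_N\|_\infty\le \frac{\alpha}{\alpha-1}\cdot\frac{C}{n_j}\qquad\text{for all } j.
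\end{equation}
\item[(b)] Let $p\ge2s$. There is a distribution on countably many losses such that, for all sufficiently large $n$, every choice of $n$ of these losses, with repetitions allowed, has
\begin{equation}
\|L_n-L\|_\infty\ge \frac{c\sqrt{\log n}}{n}.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof} See Section \ref{sec_analysis}. \end{proof}

Both theorems concern function values. The next proposition, an inequality of Landau type, shows that the gradient condition in \eqref{eq_hyp} follows at the cost of replacing $V_n$ by $16V_n$.

\begin{proposition}\label{prop_grad}
Let $g$ be a difference of two functions with $1$-Lipschitz gradients. If $\|g\|_\infty\le V$ with $0<V\le1$, then $\|\nabla g(\w)\|\le4\sqrt V$ on the unit ball.
\end{proposition}
\begin{proof}
Put $t=\sqrt V$ and $\w'=(1-t)\w$. For every unit vector $u$ the points $\w'\pm tu$ lie in the unit ball, and $|g(\w'+tu)-g(\w'-tu)-2t\nabla g(\w')^Tu|\le2t^2$. Hence $\|\nabla g(\w')\|\le V/t+t$, and so $\|\nabla g(\w)\|\le V/t+3t$.
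\end{proof}

Thus, for $p\le5$ and self-concordant losses, both conditions in \eqref{eq_hyp} hold on the unit ball along a geometric schedule, with $L=L_N$ and $V_n=O(1/n)$. Lemma 6 of \cite{ada} also uses the accuracy of the samples added between sizes $m$ and $n$. Their average has error at most $(nV_n+mV_m)/(n-m)=O(1/(n-m))$, as required there. If the training set is an independent sample from a distribution on $\F_3$, then $\E\|L_N-L\|_\infty\le C\sqrt{p/N}$ by Dudley's inequality \cite[Chapter 8]{vershynin}. In that case the same order gives $V_n=O(1/n)$ with respect to the statistical loss itself, at any fixed confidence level, for scheduled sizes $n\le\sqrt N$.

\section{Accuracy Analysis}\label{sec_analysis}

This section proves Theorems \ref{thm_all} and \ref{thm_geo} from five propositions. We begin with the formal conditions on a loss $f:\R^p\to\R$.

\begin{assumption}\label{as_smooth}
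The loss is convex and $\|\nabla f(\w)-\nabla f(\w')\|\le\|\w-\w'\|$ for all $\w,\w'$.
\end{assumption}

\begin{assumption}\label{as_sc}
The loss is $C^3$ and $|D^3f(\w)[u,u,u]|\le2\,(u^T\nabla^2f(\w)u)^{3/2}$ for all $\w,u$.
\end{assumption}

\begin{assumption}\label{as_norm}
The loss satisfies $|f(0)|\le1$ and $\|\nabla f(0)\|\le1$.
\end{assumption}

The class $\F_3$ is defined by all three assumptions, and $\F_2$ by Assumptions \ref{as_smooth} and \ref{as_norm}. We measure derivatives in operator norm. The norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal \cite[Appendix 1]{nn}, so $\|D^3f\|\le2$ for $f\in\F_3$. The upper bounds use two facts about $f\in\F_s$. The derivative $D^{s-1}f$ is $2$-Lipschitz, and $\|D^rf\|\le3$ on the unit ball for $0\le r<s$.

The first step is to select one subset of a given size.

\begin{proposition}\label{prop_select}
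Let $p\ne2s$, let $f_1,\dots,f_k\in\F_s$ have average $\bar f$, and let $0\le m\le k$. There is a set $S$ of exactly $m$ indices with
\begin{equation}
\Big\|\sum_{i\in S}(f_i-\bar f)\Big\|_\infty\le
\begin{cases} C,& p<2s,\\ C\sqrt p\,k^{1/2-s/p},& p>2s.\end{cases}
\end{equation}
\end{proposition}
\begin{proof} See Section \ref{app_select}. \end{proof}

The second step controls all prefixes of one block. It covers the critical dimension as well.

\begin{proposition}\label{prop_block}
Any $f_1,\dots,f_k\in\F_s$ with average $\bar f$ can be permuted so that $\|\sum_{i\le n}(f_i-\bar f)\|_\infty\le Ckv_k$ for all $n\le k$.
\end{proposition}
\begin{proof} See Section \ref{app_block}. \end{proof}

For the lower bounds, call $g\in C^3(\R^p)$ a \emph{perturbation} if $\|D^rg(\w)\|\le1/4$ for all $\w$ and all $0\le r\le s$. To a perturbation we associate the loss
\begin{equation}\label{eq_pert}
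f(\w)=\tfrac14\|\w\|^2+g(\w).
\end{equation}
Its Hessian has eigenvalues in $[1/4,3/4]$. If $s=3$, then $|D^3f[u,u,u]|\le\|u\|^3/4=2(\|u\|^2/4)^{3/2}$. Hence $f\in\F_s$. An average of perturbations is a perturbation, so for $s=3$ every empirical loss in our examples is also self-concordant. The quadratic term cancels in \eqref{eq_dev}.

The first two lower bounds use the fact that a sample is selected an integer number of times, while its share of the training set may call for a fractional number.

\begin{proposition}\label{prop_bump}
Let $p\le n$ and $\rho\in[1/4,1/2]$. There are perturbations $g_1,\dots,g_n$ such that all integers $k_i\ge0$ with $\sum_ik_i\le n$ satisfy
\begin{equation}
\Big\|\sum_{i=1}^n(k_i-\rho)g_i\Big\|_\infty\ge c\sqrt p\,n^{1/2-s/p}.
\end{equation}
\end{proposition}
\begin{proof} See Section \ref{app_bump}. \end{proof}

For $p=2s$ this bound is a constant. In that dimension every spatial scale contributes a constant, and the contributions can be accumulated. Accumulating them in mean square, in the manner of Roth \cite{roth}, gives the next result.

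\begin{proposition}\label{prop_fixed}
Let $p=2s$. There are countably many perturbations $g_\nu$ and numbers $q_\nu>0$ with $\sum_\nu q_\nu\le1$ such that, for all large $n$ and all finitely supported integer sequences $(k_\nu)$,
\begin{equation}
\Big\|\sum_\nu(k_\nu-nq_\nu)g_\nu\Big\|_\infty\ge c\sqrt{\log n}.
\end{equation}
\end{proposition}
\begin{proof}
For $\nu\in\{1,2,\dots\}^p$ let $g_\nu(\w)=\frac14(6\pi)^{-3}\|\nu\|^{-s}\cos(6\pi\nu^T\w)$. These are perturbations. They are orthogonal on the cube $\Omega=[0,1/3]^p$, which lies in the unit ball because $p\le6$. Comparing the supremum with the mean square on $\Omega$, and using $2s=p$, gives
\begin{equation}\label{eq_parseval}
\Big\|\sum_\nu(k_\nu-nq_\nu)g_\nu\Big\|_\infty^2\ge c\sum_\nu\|\nu\|^{-p}\dist(nq_\nu,\Z)^2 .
\end{equation}
Define $b$ by $b\sum_\nu\|\nu\|^{-p-1}=1$, and draw each $q_\nu$ independently and uniformly from $(0,b\|\nu\|^{-p-1}]$. Let $X_n$ be the part of the last sum in \eqref{eq_parseval} with $\|\nu\|^{p+1}\le bn$. For these $\nu$ the variable $nq_\nu$ is uniform on an interval $(0,\ell]$ with $\ell\ge1$. Thus $\E\dist(nq_\nu,\Z)^2\ge\lfloor\ell\rfloor/(12\ell)\ge1/24$, and $\E X_n\ge c\log n$ for large $n$.

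The terms of $X_n$ are independent and lie in $[0,\|\nu\|^{-p}]$, and $\sum_\nu\|\nu\|^{-2p}\le C$. Hoeffding's inequality gives $\Pr(X_n\le\E X_n/2)\le\exp(-c\log^2n)$. These probabilities are summable. By the Borel--Cantelli lemma, almost every choice of $(q_\nu)$ has $X_n\ge c\log n$ for all large $n$.
\end{proof}

To obtain $\log n$, the contributions of the scales must have the same sign at one point. We achieve this by choosing the point and the prefix together. Losses with fine features will be rare, so that their imbalance changes slowly along any order. Losses with coarse features will be frequent, so that their imbalance changes quickly along the order but slowly in space.

\begin{proposition}\label{prop_log}
Let $p=2s$. There is an absolute integer constant $B\ge2$ with the following property. For every $J\ge1$ there is a list of $N=8B^J$ perturbations, with average $\bar g$, all of whose orders $g_1,\dots,g_N$ satisfy
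\begin{equation}
\max_{n\le N}\Big\|\sum_{t\le n}(g_t-\bar g)\Big\|_\infty\ge cJ .
\end{equation}
\end{proposition}
\begin{proof} See Section \ref{app_log}. \end{proof}

We can now assemble the two theorems.

\begin{proof}[Proof of Theorem \ref{thm_all}]
(a) Let $N=k_0>k_1>\cdots$ be the values of $k$ in Algorithm \ref{alg}, so that $k_t\le2k_{t+1}$. After the step with $k=k_t$, only the first $k_{t+1}$ samples move, and $L_n$ stays fixed for $n\ge k_{t+1}$. Hence $\|L_n-L_{k_t}\|_\infty\le Cv_{k_t}$ for $k_{t+1}\le n\le k_t$. Telescoping gives $\|L_n-L_N\|_\infty\le C\sum_{t:\,k_t\ge n}v_{k_t}$. In each case of \eqref{eq_rate} we have $v_k\le C(n/k)^{1/2}v_n$ for $k\ge n$. All $k_t$ except possibly $k_0$ are distinct powers of two, so the sum is at most $Cv_n$.

(b) Let $r=\lfloor N/(2n)\rfloor$ and $\rho=nr/N\in[1/4,1/2]$. Take $r$ copies of each perturbation from Proposition \ref{prop_bump}, complete the list with zero perturbations, and form the losses \eqref{eq_pert}. If the first $n$ samples contain $k_i$ copies of $g_i$, then $n(L_n-L_N)=\sum_i(k_i-\rho)g_i$, and Proposition \ref{prop_bump} applies.

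(c) Take the largest $J$ with $8B^J\le N$, so that $J\ge c\log2N$. Complete the list in Proposition \ref{prop_log} with copies of $\bar g$. These copies change neither the average nor the values taken by the centered partial sums. With the losses \eqref{eq_pert}, the $n$th centered partial sum is $n(L_n-L_N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_geo}]
(a) Add $N$ and all powers of two below $N$ to the schedule. This gives sizes $m_1<\dots<m_T=N$. Starting from the full set, use Proposition \ref{prop_select} to choose nested sets of these sizes with $\|L_{m_t}-L_{m_{t+1}}\|_\infty\le C/m_t$. The claim follows by telescoping, because $\sum_{t:\,m_t\ge n}1/m_t\le(\frac{\alpha}{\alpha-1}+3)/n$.

(b) Regard the functions in Proposition \ref{prop_fixed} as functions of the first $2s$ coordinates. Give $g_\nu$ probability $q_\nu$, give the remaining probability to the zero perturbation, and use \eqref{eq_pert}. If $g_\nu$ is chosen $k_\nu$ times, then $n(L_n-L)=\sum_\nu(k_\nu-nq_\nu)g_\nu$.
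\end{proof}

\section{Example}

Independent sampling has expected accuracy $O(\sqrt{p/n})$ on $\F_3$. By Theorem \ref{thm_all}, for $7\le p\le n$ the best order improves this bound by the factor $n^{3/p}$ and no more, up to absolute constants. The dataset used in \cite{ada} has $N=145751$ and $p=74$. At these values $N^{3/p}\approx1.6$, whereas passing from $1/\sqrt N$ to $1/N$ requires a factor $\sqrt N\approx382$. Smoothness and self-concordance therefore cannot justify $V_n=1/n$ in \eqref{eq_hyp} at this dimension. A justification must use more about the loss. For the logistic loss of that experiment, analyticity does give subsets of accuracy $O(\sqrt p/n)$ when the features and the argument lie in the unit ball \cite{karnin}.

\section{Discussions}

The questions of Section \ref{sec_intro} have the following answers for smooth self-concordant losses.

\begin{itemize}
\item[\bf(i)] Accuracy $O(1/n)$ can be guaranteed along a geometric schedule exactly when $p\le5$.
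\item[\bf(ii)] The best accuracy at all sizes is $(\log n)/n$ for $p=6$ and $\sqrt p\,n^{-1/2-3/p}$ for $7\le p\le n$.
\item[\bf(iii)] When $\log n\le p\le n$, ordering improves the worst case of random sampling by at most a constant factor.
\item[\bf(iv)] Self-concordance raises the critical dimension from four to six.
\end{itemize}

Two gaps of a factor $\sqrt{\log n}$ remain, and neither affects these answers. For $p=6$ and a schedule fixed beforehand, the best accuracy lies between $\sqrt{\log n}/n$ and $(\log n)/n$. For $p\le5$ and all sizes at once, we prove $\sqrt{\log n}/n$ and not $1/n$. The second gap is tied to the Steinitz problem. The bumps of Section \ref{app_bump} embed $[-1,1]^d$ into the perturbations with scale $cd^{-3/p}$. Accuracy $C/n$ at all sizes for $p=5$ would thus bound the Steinitz constant of $\ell_\infty^d$ by $Cd^{3/5}$, where the classical bound is $d$ \cite{grinberg}.

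Our results concern the accuracy that can be certified through \eqref{eq_hyp}. They do not say that the iterates of Ada Newton fail for $p\ge6$. They show that a general guarantee of order $1/n$ in those dimensions cannot rest on uniform approximation of the loss, however the samples are chosen. Finally, the upper bounds are existence results, and we make no claim that a balanced order is cheaper to find than the ERM solution.

\section{Appendix}

This appendix proves Propositions \ref{prop_select}, \ref{prop_block}, \ref{prop_bump} and \ref{prop_log}. We use two published results.

\medskip\noindent\emph{Partial coloring} \cite{lovett}. Let $a_1,a_2,\ldots\in\R^k$ and $\lambda_1,\lambda_2,\ldots\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le k/16$. For every $x\in[0,1]^k$ there is $x'\in[0,1]^k$, with at least $k/2$ coordinates in $\{0,1\}$, such that $|a_j^T(x'-x)|\le\lambda_j\|a_j\|$ for all $j$. The published statement has finitely many vectors and coordinates arbitrarily close to the endpoints. The form given here follows by compactness.

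\medskip\noindent\emph{Signed series} \cite{banaszczyk}. Let $u_1,\dots,u_k$ have norm at most one in a Euclidean space. Let $\mathcal K$ be a closed symmetric convex set of standard Gaussian measure greater than $1-1/(2k)$. There are signs $\epsilon_i$ with $\sum_{i\le n}\epsilon_iu_i\in5\mathcal K$ for all $n\le k$.

\medskip
We first prove three lemmas. The first rounds half of a list of fractional weights, by the combination of chaining and partial coloring that is also used in \cite{matousek,siegel}.

\begin{lemma}\label{lem_round}
Let $f_1,\dots,f_k\in\F_s$ and $x\in[0,1]^k$. There is $x'\in[0,1]^k$, with at least $k/2$ coordinates in $\{0,1\}$, such that $G=\sum_i(x_i'-x_i)f_i$ satisfies
\begin{equation}
\|G\|_\infty+|\one^T(x'-x)|\le C\sqrt p\,k^{1/2-s/p}.
\end{equation}
\end{lemma}
\begin{proof}
Write $D^rf(y)[u]$ for the $r$th derivative at $y$ in the direction $u$. Let $U$ be a $1/4$-net of the unit sphere with $|U|\le9^p$. The norm of a linear or quadratic form is at most twice its largest absolute value on $U$. Put $h=\min\{1,\,27\cdot128\,k^{-1/p}\}$, and note that $h^{-p}\le k$. For $j\ge0$ let $\N_j$ be a $2^{-j}h$-net of the unit ball with $|\N_j|\le(3\cdot2^j/h)^p$. We apply partial coloring with two families of vectors.

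For $j\ge1$, $y\in\N_j$ and $u\in U$, let $y'$ be a nearest point to $y$ in $\N_{j-1}$. Take the vector with entries $D^{s-1}f_i(y)[u]-D^{s-1}f_i(y')[u]$. Its norm is at most $4\cdot2^{-j}h\sqrt k$, and we give it the threshold $\lambda=C_0\sqrt{pj}$. For each $j$ there are at most $(27\cdot2^j)^pk$ such vectors. If the absolute constant $C_0$ is large enough, this family contributes at most $k/32$ to $\sum e^{-\lambda^2/16}$.

The second family consists of $\one$ and the vectors $(D^rf_i(y)[u])_i$ with $0\le r<s$, $y\in\N_0$ and $u\in U$. It has at most $4(27/h)^p$ members, each of norm at most $3\sqrt k$. If $h<1$, their number is at most $4k/128^p\le k/32$, and we use $\lambda=0$. If $h=1$, we use $\lambda=C_0\sqrt p$, and the contribution is again at most $k/32$ for large $C_0$.

In both cases the second family gives $|\one^T(x'-x)|\le C\sqrt{pk}\,h^s$ and $\|D^rG(y)\|\le C\sqrt{pk}\,h^{s-r}$ for $y\in\N_0$ and $r<s$. Summing the constraints of the first family along nearest points gives
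\[
\|D^{s-1}G(y)\|\le C\sqrt{pk}\,h\Big(1+\sum_{j\ge1}2^{-j}\sqrt j\Big)
\]
on every $\N_j$, and hence on the unit ball by continuity. Taylor's formula about a nearest point of $\N_0$ now yields $\|G\|_\infty\le C\sqrt{pk}\,h^s$. Finally, $h^s\le Ck^{-s/p}$.
\end{proof}

The second lemma is a standard weak form of Kashin's theorem \cite{kashin}.

\begin{lemma}\label{lem_kashin}
There is an absolute constant $C_1$ such that, whenever $D\ge C_1d$, some $A\in\{\pm1\}^{D\times d}$ satisfies $\frac14\|x\|\le\frac1D\|Ax\|_1\le2\|x\|$ for all $x\in\R^d$.
\end{lemma}
\begin{proof}
Choose the entries independently and uniformly. For a unit vector $x$ and a row $a$, the variable $|a^Tx|$ is subgaussian with an absolute constant. Its second moment is one and its fourth moment is at most three, so its mean lies in $[1/\sqrt3,1]$. Hence $\|Ax\|_1/D\in[1/2,3/2]$ except with probability $2e^{-cD}$. For large $C_1$ this holds with positive probability on all of a $1/8$-net of the sphere with at most $17^d$ points. On the whole sphere the maximum is then at most $(3/2)/(1-1/8)\le2$, and the minimum is at least $1/2-2/8$.
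\end{proof}

The third lemma makes precise that rare samples produce a slowly varying imbalance. It holds for every order, including orders that present many copies of a sample in a burst. Write $\Lambda_\sigma(u)=\max\{0,1-|u|/\sigma\}$, and write $\avg$ for the average over one period in $t$.

\begin{lemma}\label{lem_window}
Let $\tau$ be a positive integer. Let $e(t)$, $t\in\Z$, be a periodic sequence whose terms are zero or standard basis vectors of $\R^d$, in which each basis vector has frequency $1/(8\tau)$. For a positive integer $\sigma$ define
\begin{equation}\label{eq_y}
y_\sigma(t)=\sum_{u\in\Z}\Lambda_\sigma(u)\Big(e(t+u)-\frac{\one}{8\tau}\Big),\qquad Y_\sigma=\avg\|y_\sigma(t)\|.
\end{equation}
Then $Y_\tau\ge3\sqrt d/32$. Moreover, if $\tau=T\sigma$ with $T$ an even integer, then $Y_\sigma\le6Y_\tau/\sqrt T$.
\end{lemma}
\begin{proof}
Let $\kappa_\sigma(t)=\sum_u\Lambda_\sigma(u)e(t+u)$. This vector is nonnegative, and $y_\sigma=\kappa_\sigma-\frac{\sigma}{8\tau}\one$. A window of $2\tau-1$ positions contains at most $d/4$ nonzero terms on average. Hence the number $z(t)$ of zero coordinates of $\kappa_\tau(t)$ has average at least $3d/4$. In those coordinates $y_\tau(t)$ equals $-1/8$, so $\|y_\tau(t)\|\ge\sqrt{z(t)}/8\ge z(t)/(8\sqrt d)$. This proves the first claim. It also gives
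\begin{equation}\label{eq_kappa}
\sqrt d/8\le\tfrac43Y_\tau,\qquad \avg\|\kappa_\tau\|\le\tfrac73Y_\tau .
\end{equation}
The function $\Lambda_\tau$ is linear between consecutive multiples of $\sigma$, so $\Lambda_\tau(u)=\sum_a\Lambda_\tau(a\sigma)\Lambda_\sigma(u-a\sigma)$. Consequently $\kappa_\tau(t)\ge\frac12\sum_{|a|\le T/2}\kappa_\sigma(t+a\sigma)$ in every coordinate. Nonnegative vectors have nonnegative inner products. Therefore
\[
\|\kappa_\tau(t)\|\ge\frac12\Big(\sum_{|a|\le T/2}\|\kappa_\sigma(t+a\sigma)\|^2\Big)^{1/2}\ge\frac1{2\sqrt{T+1}}\sum_{|a|\le T/2}\|\kappa_\sigma(t+a\sigma)\| .
\]
Averaging over $t$ gives $\avg\|\kappa_\sigma\|\le2\avg\|\kappa_\tau\|/\sqrt T$. With \eqref{eq_kappa} we conclude that
\[
Y_\sigma\le\avg\|\kappa_\sigma\|+\frac{\sqrt d}{8T}\le\Big(\frac{14}{3}+\frac43\Big)\frac{Y_\tau}{\sqrt T}. \qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop_select}}\label{app_select}

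Start from $x=(m/k)\one$, and apply Lemma \ref{lem_round} to the fractional coordinates until none remain. Let $k_0,k_1,\dots$ be the numbers of fractional coordinates in the successive rounds. They are positive integers with $k_0\le k$ and $k_{t+1}\le k_t/2$. Put $\gamma=1/2-s/p$. The final vector is the indicator of a set $S'$ with
\[
\Big\|\sum_{i\in S'}f_i-m\bar f\Big\|_\infty+\big||S'|-m\big|\le C\sqrt p\,\sum_tk_t^\gamma .
\]
If $p<2s$, then $p\le5$ and $\gamma\le-1/10$. Summing from the last round backward bounds the right hand side by $C$. If $p>2s$, then $\gamma\ge1/14$, and the right hand side is at most $C\sqrt p\,k^\gamma$. Now add or remove $||S'|-m|$ indices to reach size $m$. Each of them changes the sum by at most $3$ in norm. \qed

\subsection{Proof of Proposition \ref{prop_block}}\label{app_block}

Suppose first that $p>2s$. Let $E_j$ be the smallest bound on the centered partial sums that can be achieved for all lists of at most $2^j$ losses, so that $E_0=0$. Use Proposition \ref{prop_select} to split a list of $2\le k\le2^j$ losses into parts $S_1,S_2$ of sizes $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. Put $\Delta=\sum_{i\in S_1}(f_i-\bar f)$. Order each part recursively, and place $S_1$ first. A centered partial sum of the whole list then equals a partial sum of one part, centered at the average of that part, plus $\theta\Delta$ for some $\theta\in[0,1]$. Thus $E_j\le E_{j-1}+C\sqrt p\,2^{j\gamma}$. Since $\gamma\ge1/14$, we get $E_j\le C\sqrt p\,2^{j\gamma}$, as required.

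Now let $p\le2s$, so that constants may depend on $p$. Fix a smooth function $\chi$ that equals one on the unit ball and has support in $(-\pi,\pi)^p$. Extend $\varphi_i=\chi\,(f_i-\bar f)$ periodically. Its weak derivatives of order at most $s$ are bounded by $C$. Hence it is $C$-Lipschitz, and its Fourier coefficients satisfy
\[
\|\varphi_i\|_H^2:=\sum_{\nu\in\Z^p}(1+\|\nu\|^2)^s|\hat\varphi_i(\nu)|^2\le C .
\]
We work in the span of the $\varphi_i$ with the Euclidean norm $\|\cdot\|_H$. Let $\zeta$ be a fixed smooth probability density supported in the unit ball, and define $\ell_y(\varphi)=\int\varphi(y+u/k)\zeta(u)\,du$. The Fourier transform of $\zeta$ at $\xi$ is at most $\min\{1,C/\|\xi\|\}$ in modulus. By the Cauchy--Schwarz inequality, each functional $\ell_y$ has norm at most $\omega$, where
\[
\omega^2=\sum_{\nu\in\Z^p}\frac{\min\{1,Ck/\|\nu\|\}^2}{(1+\|\nu\|^2)^s}\le
\begin{cases}C,&p<2s,\\ C\log2k,&p=2s.\end{cases}
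\]
Let $\N$ be a $1/k$-net of the unit ball with $|\N|\le(3k)^p$. Let $\mathcal K$ consist of all $\varphi$ with $|\ell_y(\varphi)|\le\omega\sqrt{2\ln(8k|\N|)}$ for every $y\in\N$. By a union bound, its Gaussian measure is at least $1-1/(4k)$. The signed series theorem gives signs such that every signed partial sum $G$ of the $\varphi_i$ has $|\ell_y(G)|\le C\omega\sqrt{\log2k}$ on $\N$. Since $G$ is $Ck$-Lipschitz, we have $|G(\w)-\ell_y(G)|\le C$ when $\|\w-y\|\le1/k$. Hence $\|G\|_\infty\le Ckv_k$. This holds for any order of the $\varphi_i$.

We pass from signs to an order by Chobanyan's argument \cite{chobanyan}. Take an order that minimizes the largest norm $E$ of the partial sums $P_n=\sum_{i\le n}\varphi_i$. Let $G_n$ be the signed partial sums found above for this order. List the terms with a plus sign in their present order, followed by the terms with a minus sign in reverse order. Because the total is zero, each new partial sum equals $(G_n+P_n)/2$ or $(G_n-P_n)/2$ for some $0\le n\le k$. Minimality gives $E\le(E+Ckv_k)/2$, and so $E\le Ckv_k$. \qed

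\subsection{Proof of Proposition \ref{prop_bump}}\label{app_bump}

As in \cite{feldman}, we place independent signs at many separated points. Here they must defeat every choice of samples. There are at most $\binom{2n}{n}\le4^n$ vectors $x=(k_i-\rho)_i$ to consider, and all their entries have $|x_i|\ge1/4$.

Fix one such $x$, and split the indices into $p$ blocks of size at least $n/(2p)$. Let $a$ be a uniform random sign vector. By the Paley--Zygmund inequality and symmetry, the sum of $a_ix_i$ over a block is at least half its standard deviation with probability at least $3/32>1/11$. The blocks are independent. Therefore, with probability at least $11^{-p}$,
\[
a^Tx\ge p\cdot\tfrac18\sqrt{n/(2p)}\ge\sqrt{pn}/12 .
\]
Draw $R=2n\cdot11^p$ independent sign vectors $a_1,\dots,a_R$. The probability that some $x$ fails this inequality for all of them is at most $4^ne^{-2n}<1$. Fix a choice for which no $x$ fails.

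Let $h=R^{-1/p}/2$, so that $n^{-1/p}/44\le h\le1$. A maximal $2h$-separated subset of the unit ball has at least $(2h)^{-p}=R$ points, by comparison of volumes. Choose $y_1,\dots,y_R$ among them. Fix a smooth function $\vartheta:\R\to\R$ with $\vartheta(0)=1$ that vanishes on $[1/2,\infty)$, and let $\psi(\w)=\vartheta(\|\w\|^2)$. The derivatives of $\psi$ of order at most three have operator norms bounded independently of $p$. Set
\[
g_i(\w)=c_0h^s\sum_{r=1}^Ra_{r,i}\,\psi\big((\w-y_r)/h\big).
\]
The bumps have disjoint supports, so each $g_i$ is a perturbation when the absolute constant $c_0$ is small. Finally, $\sum_ix_ig_i(y_r)=c_0h^sa_r^Tx$, and for some $r$ this is at least $c\sqrt p\,n^{1/2-s/p}$. \qed

\subsection{Proof of Proposition \ref{prop_log}}\label{app_log}

Fix a power of two $K=2^\ell$ with $\ell\ge9$ and $K\ge C_1$, where $C_1$ is the constant of Lemma \ref{lem_kashin}. Put $B=2K^6$, which is even and larger than $10^4$.

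\paragraph{Functions in space.}
Divide $\Omega=[0,1/3]^p$ into $D_j=K^{jp}$ congruent cubes, called the cells of level $j$. Integrals over $\Omega$ are taken with respect to the uniform probability measure. For a cell $Q$ of level $j$, let $u\in[0,1]$ be the rescaled first coordinate in $Q$. Define $\eta_Q=r_1(u)\cdots r_\ell(u)$ on $Q$ and $\eta_Q=0$ elsewhere, where $r_1,r_2,\dots$ are the Rademacher functions. On $Q$, the function $\eta_Q$ takes the values $\pm1$ and is constant on cells of level $j+1$. It is orthogonal to every polynomial of degree at most $8$ in the first coordinate. Indeed, $u=\frac12-\sum_k2^{-k-1}r_k(u)$, and for $m\le8$ every term in the expansion of $u^m$ omits one of $r_1,\dots,r_\ell$.

On each cell of level $j+1$ inside $Q$, with rescaled coordinates $(u_1,\dots,u_p)\in[0,1]^p$, define
\[
\phi_Q=\eta_Q\prod_{k=1}^p\big(u_k(1-u_k)\big)^4 ,
\]
and let $\phi_Q=0$ outside $Q$. Then $\phi_Q\in C^3(\R^p)$, its integral is zero, and $\|D^r\phi_Q\|\le CK^{jr}$ for $r\le3$. Let $b>0$ be the mean of the product over $[0,1]^p$. For $Q$ of level $j$ and $Q'$ of any level we have
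\begin{equation}\label{eq_biorth}
\int\phi_{Q'}\,\eta_Q=\begin{cases}b/D_j,&Q'=Q,\\0,&Q'\ne Q.\end{cases}
\end{equation}
For cells of the same level this is immediate. If $Q'$ is finer, then $\eta_Q$ is constant on $Q'$. If $Q'$ is coarser, then on $Q$ the function $\phi_{Q'}$ is a polynomial of degree at most $8$ in the first coordinate.

\paragraph{The list.}
For $1\le j\le J$ let $d_j=D_j/K^p$. Let $A_j$ be a $D_j\times d_j$ matrix from Lemma \ref{lem_kashin}, with rows indexed by the cells of level $j$. Define
\begin{equation}\label{eq_g}
g_{j,a}=c_0D_j^{-1/2}\sum_QA_j(Q,a)\,\phi_Q,\qquad 1\le a\le d_j .
\end{equation}
Since $p=2s$, we have $D_j^{-1/2}=K^{-js}$. Hence these functions are perturbations when the absolute constant $c_0$ is small.

Let $\tau_j=B^j$ and $N=8\tau_J$. Put $B^{J-j}$ copies of each $g_{j,a}$ in the list, so that it has frequency $1/(8\tau_j)$. This uses a fraction $\sum_jd_j/(8B^j)<1$ of the positions. Fill the others with the zero function.

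Fix any order and extend it periodically. The function $S(n,\w)=\sum_{t\le n}(g_t-\bar g)(\w)$ vanishes at $n=0$ and $n=N$, so it is well defined on $\Z_N\times\Omega$. We write $\langle\cdot,\cdot\rangle$ for the inner product under the uniform probability measure on this set. Let $e_j(t)\in\R^{d_j}$ be the $a$th basis vector if position $t$ holds a copy of $g_{j,a}$, and zero if it holds no function of level $j$. For $i\le j$, let $y_{ij}$ and $Y_{ij}$ be the quantities in \eqref{eq_y} for $e=e_j$, $\tau=\tau_j$ and $\sigma=\tau_i$.

\paragraph{Coefficients.}
Fix a shift $\theta\in\Z_N$. Starting at $\theta$, divide $\Z_N$ into intervals $I=\{t_I-\tau_i,\dots,t_I+\tau_i-1\}$ of length $2\tau_i$, called the intervals of level $i$. Let $h_I$ equal $-1$ on the first half of $I$, $+1$ on the second half, and zero elsewhere. Note that intervals grow with the level while cells shrink. Summation by parts gives
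\[
\sum_nh_I(n)S(n,\cdot)=\tau_i\sum_u\Lambda_{\tau_i}(u)\,(g_{t_I+u}-\bar g).
\]
For $I$ of level $i$ and $Q$ of level $j\ge i$, equations \eqref{eq_biorth} and \eqref{eq_g} then yield
\[
\langle S,h_I\eta_Q\rangle=\frac{\tau_i}{N}\cdot\frac{c_0b}{D_j^{3/2}}\,\big(A_jy_{ij}(t_I)\big)_Q .
\]
Let $\Gamma_{ij}(\theta)$ be the sum of $|\langle S,h_I\eta_Q\rangle|$ over all such $I$ and $Q$, and let $\bar\Gamma_{ij}$ be its average over $\theta$. There are $N/(2\tau_i)$ intervals, and each center $t_I$ is uniform when $\theta$ is. Hence
\[
\bar\Gamma_{ij}=\frac{c_0b}{2\sqrt{D_j}}\;\avg\frac{\|A_jy_{ij}(t)\|_1}{D_j}.
\]
By Lemma \ref{lem_kashin} the last average lies between $Y_{ij}/4$ and $2Y_{ij}$. Lemma \ref{lem_window} and the identity $d_j/D_j=K^{-p}$ now give
\begin{equation}\label{eq_gamma}
\bar\Gamma_{jj}\ge c,\qquad \bar\Gamma_{ij}\le48\,B^{-(j-i)/2}\,\bar\Gamma_{jj}\quad(i<j).
\end{equation}

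\paragraph{The Riesz product.}
For fixed $\theta$ let $F_j=\sum_{I,Q}\pm h_I\eta_Q$, where $I$ and $Q$ both have level $j$ and the signs are chosen so that $\langle S,F_j\rangle=\Gamma_{jj}(\theta)$. Each $F_j$ takes the values $\pm1$ almost everywhere and has mean zero.

Consider a product $F_{j_1}\cdots F_{j_r}$ with $r\ge2$ and $i=j_1<\dots<j_r=j$. Restrict it to a set $I\times Q$, where $I$ has level $i$ and $Q$ has level $j$. Every function $h_{I'}$ of level greater than $i$ is constant on $I$, because $B$ is even. Every function $\eta_{Q'}$ of level less than $j$ is constant on $Q$. So on $I\times Q$ we have $F_i=\pm h_I$ and $F_j=\pm\eta_Q$, and the other factors are constant. The product therefore equals $\pm h_I\eta_Q$ on each such set. It has mean zero, and its inner product with $S$ is at most $\Gamma_{ij}(\theta)$ in absolute value. There are $2^{j-i-1}$ products with given $i$ and $j$.

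It follows that $\Psi=\prod_{j=1}^J(1+F_j)$ is nonnegative and has mean one, and that
\[
\max_n\|S(n,\cdot)\|_\infty\ge\langle S,\Psi\rangle\ge\sum_j\Gamma_{jj}(\theta)-\sum_{i<j}2^{j-i-1}\,\Gamma_{ij}(\theta).
\]
Average over $\theta$, and use \eqref{eq_gamma} together with $B\ge10^4$. This gives
\[
\max_n\|S(n,\cdot)\|_\infty\ge\Big(1-24\sum_{r\ge1}\big(2/\sqrt B\big)^r\Big)\sum_{j=1}^J\bar\Gamma_{jj}\ge\frac12\sum_{j=1}^J\bar\Gamma_{jj}\ge cJ ,
\]
which proves the proposition. \qed

\end{document}
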